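\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{The Asymptotic Capacity of Private Information Retrieval from Byzantine Databases for Every Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval in $M$ rounds from $N$ replicated databases, of which $B$ are byzantine and any $T$ may collude, where $N>2B$ and $N>B+T$. The user may adapt the answer lengths, download is measured in the worst case, and upload is free. For every $M$, we determine the vanishing-error capacity in the limit of many messages. Against an adversary that sees all queries, and that must be unable to make the user disclose the desired index to the colluding databases, the capacity is given by an explicit recursion. For $N>2B+T$ the same value is the zero-error capacity. Against an adversary that sees only the queries of the byzantine databases, $M$ rounds are worth exactly as much as $2M$ rounds against the stronger one. Every additional round strictly increases the capacity, which converges geometrically to the asymptotic capacity of robust retrieval. The many-message limit of the previously reported multi-round capacity turns out to be the value for two rounds, and three rounds exceed it.
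\end{abstract}

\section{Introduction}
In private information retrieval (PIR), introduced by Chor et al.\ \cite{chor}, a user fetches one of $K$ messages from $N$ replicated databases and hides which one it wants. The capacity is the largest ratio of message length to download. If any $T<N$ databases may collude, Sun and Jafar \cite{sj,sjrobust} showed that it is
\begin{align}
\Psi(N)=\frac{1-T/N}{1-(T/N)^K}, \nonumber
\end{align}
and that further rounds of queries do not increase it \cite{sjmulti}.

Two models describe $B$ faulty databases. In robust PIR (RPIR) they are silent, and for $N>B+T$ the capacity is \cite{sjrobust}
\begin{align}
\Psi(N-B)\ \xrightarrow{K\to\infty}\ \frac{N-B-T}{N-B}. \label{rpir}
\end{align}
In byzantine PIR (BPIR) they return arbitrary answers. For one round, zero error and $N>2B+T$, Banawan and Ulukus \cite{bu} obtained
\begin{align}
\frac{N-2B}{N}\,\Psi(N-2B)\ \xrightarrow{K\to\infty}\ \frac{N-2B-T}{N}. \label{bpir}
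\end{align}
Coded storage is treated in \cite{taj,sunzhang}, and schemes that adjust to the number of silent databases are given in \cite{staircase,zhutang}. For symmetric PIR, Wang, Sun and Skoglund \cite{wss} showed that vanishing error and a partly blind adversary give capacity $(N-B-T)/N$.

Yao, Liu and Kang \cite{ylk} observed that interaction helps in BPIR, because the user can find out who lied. For $T=1$ they gave a scheme with $B+1$ rounds and rate
\begin{align}
\frac{N-B}{N}\,\Psi(N-B)\ \xrightarrow{K\to\infty}\ \frac{N-B-T}{N}, \label{ylk}
\end{align}
and stated that this is the multi-round capacity. Their converse multiplies $\Psi(N-B)$ by $(N-B)/N$, which presumes that the byzantine databases carry a proportional share of the download. A user that has caught a database can, however, stop downloading from it. The adversary can respond by postponing its lies and by spending its databases a few at a time. How much it wastes then depends on how often the user may react, so the value of interaction is a function of the number of rounds $M$.

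In this paper we determine that function for $K\to\infty$, assuming $N>2B$ and $N>B+T$. Against an adversary that sees all queries, the limits in (\ref{bpir}), (\ref{ylk}) and (\ref{rpir}) are its values at $M=1$, $M=2$ and $M=\infty$. For this adversary our privacy requirement includes that it cannot steer the user into revealing the desired index. Against an adversary that sees only its own queries, the usual privacy condition suffices for the converse, and the vanishing-error capacity is the same function evaluated at $2M$.

The converse applies to nonlinear and asymmetric schemes and rests on two ideas. First, a database can lie in such a way that the user learns nothing about who lied until one round later. Second, the adversary can spend its databases at a random pace that makes the capacity of the remaining problem a martingale. The matching scheme chooses each download size from a supporting line of that capacity.

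Several tools are known. The queries are ramp versions of Shamir sharing \cite{shamir}, as in \cite{taj,staircase}. Discarding exposed parties is the player elimination of \cite{hmp}. One of our two tests applies error-correcting PIR \cite{bs} to a truth table, and the other uses hashing as in \cite{jaggi,wss}. Lying according to a second plausible message is familiar from coding against causal adversaries \cite{djl}, and Lemma~\ref{entropy} builds on the entropy argument of \cite{sjmulti}.

\section{System Model} \label{model}
Throughout, $B,T\ge1$, $h\triangleq N-B$, and
\begin{align}
h>B,\qquad h>T. \label{standing}
\end{align}
Every database stores $W=(W_1,\dots,W_K)$. The messages are independent and uniform over $\F^L$, where $q\ge N$ is fixed. Entropies are in $q$-ary units.

The user wants $W_\theta$ and has finitely many private coins $U$, independent of $W$. In Round $m\in[M]$ it sends Database $i$ a query $Q_{i,m}$. As in \cite{sjmulti}, the query is a function of $\theta$, $U$ and the answers of earlier rounds. It specifies a length $\ell_{i,m}\ge0$ and a map $\F^{KL}\to\F^{\ell_{i,m}}$, whose value at $W$ is the correct answer. After Round $M$ the user outputs an estimate of $W_\theta$.

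Before the start, an adversary picks a set $\cB$ of $B$ byzantine databases, possibly at random. It may replace any of their answers by a string of the same length. The other databases are trustworthy. The answer received is denoted by $A_{i,m}$. We consider two classes of adversaries, both of which know $W$ and may use coins:
\begin{enumerate}
\item an \emph{omniscient} adversary knows $\theta$ and all queries up to and including the current round;
\item a \emph{local} adversary knows only the queries sent to $\cB$ up to and including the current round.
\end{enumerate}
For a given class, $P_e$ is the largest error probability over $\theta$ and adversaries, and $D$ is the largest value of $\sum_{i,m}\ell_{i,m}$ in any execution. The rate is $L/D$.

Let $\cT$ be a set of $T$ colluding databases, and let $Q_\cT$ denote all their queries. Call an adversary \emph{$\cT$-blind} if, for each byzantine answer, it uses only $W$, its coins and the queries sent to $\cT$ so far to select either a string to be sent or a vector, possibly zero, to be added to the correct answer. This covers the fixed false answers of \cite{ylk}, and every strategy of a coalition $\cT$ that contains $\cB$. For every $\cT$ we impose two privacy conditions.
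\begin{itemize}
\item[(P1)] Under every $\cT$-blind adversary of the class, the distribution of $(W,Q_\cT)$ does not depend on $\theta$.
\item[(P2)] Under every adversary of the class, if $\theta$ is uniform on $[K]$, no function of $(W,Q_\cT)$ equals $\theta$ with probability larger than $\gamma$.
\end{itemize}

A rate $R$ is \emph{asymptotically achievable} if there are numbers $\gamma_K\to0$ such that, for each $K$, there is a sequence of $M$-round schemes with $L\to\infty$, $P_e\to0$ and $\liminf L/D\ge R$, satisfying (P1) and (P2) with $\gamma=\gamma_K$. The suprema of such rates for the two classes are $C_M^{\rm omn}$ and $C_M^{\rm loc}$. We write $C_M^{0}$ for the omniscient class with $P_e=0$.

\emph{Remark:} With one round, (P1) implies (P2) with $\gamma=1/K$. With several rounds, the answers of one database influence the queries to another, and (P1) alone would let the user react to certain attacks by asking for $W_\theta$ in the clear. Condition (P2) excludes this. It bounds the maximal leakage \cite{iwk} about $\theta$ by $\log(\gamma K)$, so it still allows a leakage that grows with $K$. The leakage of our schemes is bounded independently of $K$.

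\section{Main Result}
We define functions $c_1,c_2,\dots$ on the interval $[h,N]$, each of them affine between consecutive integers. At an integer $n$, set
\begin{align}
c_1(n)=\frac{\max\{2h-n-T,\,0\}}{n},\qquad c_2(n)=\frac{h-T}{n}, \label{base}
\end{align}
and let $c_{\mu+2}(n)$ be the unique $\rho$ such that
\begin{align}
\rho=c_\mu(T+\rho n),\qquad h\le T+\rho n\le n. \label{rec}
\end{align}
Lemma~\ref{convex} shows that this is well defined and solves (\ref{rec}) explicitly. One should think of $c_\mu(n)$ as the capacity when $\mu$ rounds remain and $n$ databases have not yet been caught.

\begin{theorem} \label{main}
Under (\ref{standing}), for every $M\ge1$,
\begin{align}
C_M^{\rm omn}=c_M(N),\qquad C_M^{\rm loc}=c_{2M}(N). \nonumber
\end{align}
If $N>2B+T$, then also $C_M^0=c_M(N)$.
\end{theorem}

Theorem~\ref{main} follows by letting $K\to\infty$ in the next statement.

\begin{theorem} \label{finite}
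Assume (\ref{standing}) and fix $K$ and $M$.
\begin{enumerate}
\item[(a)] Each rate in Theorem~\ref{main} is achieved in its model, as $L\to\infty$, by schemes that satisfy (P1) and (P2) with $\gamma=(M+1)^B/K$. The zero-error case requires $N>2B+T$.
\item[(b)] For the omniscient class, schemes with $L\to\infty$ and $P_e\to0$ that satisfy (P2) have $\limsup L/D\le c_M(N)+\gamma$.
\item[(c)] For the local class, schemes with $L\to\infty$ and $P_e\to0$ that satisfy (P1) have $\limsup L/D\le c_{2M}(N)/(1-(T/h)^K)$.
\end{enumerate}
\end{theorem}

The last theorem describes the dependence on $M$. Let $c_\infty\triangleq1-T/h$.

\begin{theorem} \label{shape}
Assume (\ref{standing}).
\begin{enumerate}
\item[(a)] $c_M(N)$ is strictly increasing in $M$.
\item[(b)] For fixed $N,B,T$, we have $c_\infty-c_M(N)=\Theta\big(c_\infty^{M/2}\big)$.
\item[(c)] For $M\ge2$, let $\hat\rho$ be the unique positive solution $\rho$ of
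\begin{align}
y_{\lfloor M/2\rfloor}+y_{\lceil M/2\rceil}=2(N-B),\qquad y_j\triangleq N\rho^j+T\sum_{t=0}^{j-1}\rho^t. \label{closed}
\end{align}
Then $\hat\rho\le c_M(N)\le\hat\rho+M/h$. Moreover $c_M(N)=\hat\rho$ if, at $\rho=\hat\rho$, all $y_j$ with $j<\lceil M/2\rceil$ are integers.
\end{enumerate}
\end{theorem}

These results relate to (\ref{rpir})--(\ref{ylk}) as follows.
\begin{enumerate}
\item The numbers $c_1(N)$, $c_2(N)$ and $c_\infty$ are the limits in (\ref{bpir}), (\ref{ylk}) and (\ref{rpir}). No finite number of rounds reaches the RPIR value, but $\Theta(\log(1/\delta))$ rounds come within $\delta$ of it.
\item When answer lengths may adapt, (\ref{ylk}) is not an upper bound. For the example $N=6$, $B=2$, $T=1$, $K=2$ of \cite{ylk} it gives $8/15$. With the same three rounds and zero error, we achieve $18/31$. Table~\ref{tab} lists further values.
\item If $N\to\infty$ with $B/N\to\beta<1/2$ and $T/N\to0$, then (\ref{closed}) gives
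\begin{align}
C^{\rm loc}_J=C^{\rm omn}_{2J}\ \longrightarrow\ (1-\beta)^{1/J}. \nonumber
\end{align}
Thus $J$ opportunities to react replace the penalty factor in (\ref{ylk}) by its $J$-th root.
\end{enumerate}

\begin{table}[htbp]
\caption{The asymptotic zero-error capacity for $N=6$, $B=2$, $T=1$}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$M$ & 1 & 2 & 3 & 4 & 5 & 6 & $\infty$\\
\hline
$C_M^0$ & $1/6$ & $1/2$ & $18/31$ & $12/19$ & $114/173$ & $600/881$ & $3/4$\\
\hline
\end{tabular}
\end{table}

Section~\ref{ach} proves Theorem~\ref{finite}(a), and Section~\ref{conv} proves parts (b) and (c). Theorem~\ref{shape} is proved in the Appendix.

\section{Achievability} \label{ach}
The scheme works in stages of two rounds. In the first round of a stage, the user downloads from every database not yet caught, without adding redundancy for error correction. In the second, it finds out which answers were correct, keeps those, and drops the other databases. If $M$ is odd, the last round uses error correction instead. A large download gains much when few databases lie and wastes much when many do. We choose its size so that the total cost stays within the same bound in every case.

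\subsection{Some Preliminaries}
\begin{lemma} \label{convex}
Each $c_\mu$ is well defined, nonnegative, nonincreasing and convex, and $c_\mu(h)=c_\infty$. For $\mu\ge2$ it is positive.
\end{lemma}
\begin{proof}
For $\mu=1,2$ this follows from (\ref{base}). Assume it for $\mu$, and let $n\in[h,N]$ be real. With $y=T+\rho n$, equation (\ref{rec}) asks for a zero of
\begin{align}
y\mapsto \frac{y-T}{n}-c_\mu(y). \label{root}
\end{align}
This function is continuous and strictly increasing. It is at most $0$ at $y=h$, and at least $0$ at $y=n$ because $1-T/n\ge c_\infty$. So the solution exists and is unique. It satisfies $\rho\ge(h-T)/n>0$, and $\rho=c_\infty$ if $n=h$.

By convexity, $c_\mu$ is the maximum of its affine pieces $a_s-b_sy$, $s\in[B]$. Here $b_s\ge0$. Also $a_s-b_sT\ge0$, since each piece is nonnegative at some point to the right of $T$. Equation (\ref{rec}) says that $\rho(1+b_sn)\ge a_s-b_sT$ for all $s$, with equality for some $s$. Hence
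\begin{align}
\rho=\max_{s\in[B]}\ \frac{a_s-b_sT}{1+b_sn}. \label{explicit}
\end{align}
This is convex and nonincreasing in $n$, and so is its interpolation $c_{\mu+2}$.
\end{proof}

Fix distinct $\alpha_1,\dots,\alpha_N\in\F$. To \emph{share} vectors $v_1,\dots,v_d$ of a finite vector space over $\F$, where $d\ge0$, the user draws fresh uniform vectors $z_0,\dots,z_{T-1}$ and assigns to Database $i$ the vector
\begin{align}
g_i=\sum_{t=0}^{T-1}\alpha_i^tz_t+\sum_{t=1}^{d}\alpha_i^{T+t-1}v_t. \nonumber
\end{align}

\begin{lemma} \label{share}
Let $\varphi$ be a linear map on this space, and let $\cS\subseteq[N]$ with $|\cS|\ge T$.
\begin{enumerate}
\item[(a)] Any $T$ of the $g_i$ are independent and uniform, whatever the $v_t$ are.
\item[(b)] The values $\varphi(g_i)$, $i\in\cS$, determine $\varphi(\sum_t\lambda_tv_t)$ for all $\lambda$ in a subspace of $\F^d$ of dimension $\min\{d,|\cS|-T\}$, which depends only on $\cS$ and $d$.
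\item[(c)] If $|\cS|\ge T+d+2e$, these values determine all $\varphi(v_t)$ even when up to $e$ of them are wrong.
\end{enumerate}
\end{lemma}
\begin{proof}
The Vandermonde matrix $(\alpha_i^t)_{i\in\cS,\,0\le t<T+d}$ has rank $\min\{|\cS|,T+d\}$, and its first $T$ columns have rank $T$. Taking $|\cS|=T$ gives (a). The vectors of its row space that vanish in the first $T$ positions form a space of dimension $\min\{|\cS|,T+d\}-T$, which gives (b). Part (c) is unique decoding of a Reed--Solomon code.
\end{proof}

\subsection{Example: $N=6$, $B=2$, $T=1$, $M=3$}
View each message as $36$ long rows.

\textbf{Transmission in Round 1:} the user splits the $36$ desired rows into $7$ groups of size $5$ or $6$, and shares the unit vectors that select each group. Every database returns $7$ linear combinations of rows, so $42$ rows are downloaded.

\textbf{Testing in Round 2:} the user learns which answers were correct, by the exact test described below. If $n'$ databases pass, Lemma~\ref{share}(b) yields $7(n'-1)$ independent combinations of the desired rows.

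\textbf{Transmission in Round 3:} of the $n'$ remaining databases, $n'-4$ are byzantine. By Lemma~\ref{share}(c), one row from each delivers $7-n'$ desired rows. Table~\ref{tab2} shows that the total is at most $62$ rows in every case. Multiplying the numbers of rows and groups by a large integer makes the test negligible, and the rate tends to $36/62=18/31$.

\begin{table}[htbp]
\caption{Rows downloaded in the example}
\label{tab2}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$n'$ & Rows still missing & Download in Round 3 & Rounds 1 and 3 together\\
\hline
6 & 1 & $6\cdot1$ & 48\\
5 & 8 & $5\cdot4$ & 62\\
4 & 15 & $4\cdot5$ & 62\\
\hline
\end{tabular}
\end{table}

\subsection{General Scheme}
We begin with the omniscient class. If $c_M(N)=0$, it suffices to download everything from every database and take the majority. So assume $c_M(N)>0$. Let $L=pl$ with $l=p^2$, write each message as a $p\times l$ matrix, and stack these into the $Kp\times l$ matrix $W$. Let $\mathcal V_\theta\subseteq\F^{Kp}$ be the space of row vectors supported on the $p$ positions of $W_\theta$.

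The state at the start of a stage consists of the number $\mu$ of rounds left, an \emph{active set} $\cS$ of size $n$ containing all trustworthy databases, and a subspace of $\mathcal V_\theta$ of codimension $r$ on which the user knows $v\mapsto vW$. Initially $\mu=M$, $\cS=[N]$ and $r=p$. The user stops once $r=0$.

\textbf{Choosing the download size:} for $\mu\ge3$, let $\rho=c_\mu(n)$ and $y=T+\rho n$. Let $-b$ be the slope of an affine piece of $c_{\mu-2}$ at $y$, chosen by a fixed rule. By (\ref{rec}) and convexity,
\begin{align}
c_{\mu-2}(z)\ge\rho-b(z-y),\qquad z\in[h,N]. \label{support}
\end{align}
The user sets
\begin{align}
x=\begin{cases}
\Big\lfloor \dfrac{rb}{\rho(1+bn)}\Big\rfloor+1, & \mu\ge3,\\[2mm]
\lceil r/(h-T)\rceil, & \mu=2,\\
\lceil r/(2h-n-T)\rceil, & \mu=1.
\end{cases} \label{size}
\end{align}
We will see that the last denominator is positive whenever it is needed.

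\textbf{Transmission in the first round of a stage:} the user extends a basis of the known subspace to a basis of $\mathcal V_\theta$ by $r$ vectors. It splits them into $x$ groups, possibly empty, whose sizes differ by at most one, and shares each group. The shares for Database $i\in\cS$ form an $x\times Kp$ matrix $G_i$. The user sends $G_i$ and a fresh uniform $x\times l$ matrix $\Lambda_i$, and asks for $G_iW+\Lambda_i$. The pad $\Lambda_i$ serves only to ensure (P1). After subtracting it, the user holds
\begin{align}
\hat A_i=G_iW+E_i, \nonumber
\end{align}
where the error $E_i$ is zero for trustworthy $i$. If $\mu=1$, Lemma~\ref{share}(c) with $e=n-h$ recovers all $r$ missing rows. Otherwise one of the following tests is run.

\textbf{The exact test, for $N>2B+T$:} for each $i\in\cS$ and $t\in[l]$, define $f_{i,t}:\F^{Kp}\to\F$ by $f_{i,t}(w)=1$ if $G_iw$ equals column $t$ of $\hat A_i$, and $f_{i,t}(w)=0$ otherwise. The user shares the table of $f_{i,t}$, with $d=1$, among all $N$ databases. Each returns the entry of its share indexed by column $t$ of $W$. Reading an entry is a linear map on tables, so Lemma~\ref{share}(c) with $e=B$ gives the true value of $f_{i,t}$ at that column. Database $i$ passes if all $l$ values are $1$, that is, exactly when $E_i=0$. The test downloads at most $N^2l$ symbols. Its upload is exponential in $Kp$.

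\textbf{The hash test, for $N>2B$:} for each set $\mathcal P$ of $B+1$ databases, the user draws a uniform $l\times p$ seed matrix $\Gamma_{\mathcal P}$, sends it to the members of $\mathcal P$, and asks each of them for $W\Gamma_{\mathcal P}$. It keeps $\mathcal P$ if their replies agree. The common reply is then correct, since $\mathcal P$ has a trustworthy member. Database $i$ passes if $\hat A_i\Gamma_{\mathcal P}=G_i(W\Gamma_{\mathcal P})$, equivalently $E_i\Gamma_{\mathcal P}=0$, for all kept $\mathcal P$.

A correct answer always passes. Since $h\ge B+1$, some $\mathcal P$ is entirely trustworthy. It is kept, and its seed is independent of $E_i$. So a wrong answer passes with probability at most $q^{-p}$. The test downloads at most $2^NNKl$ symbols, and its upload is polynomial in $K$ and $L$.

\textbf{Analyzing the received data:} the databases that pass form the new active set, of size $n'\ge h$. The user applies Lemma~\ref{share}(b) to their answers, group by group. The group sizes $d_1,\dots,d_x$ are either all at most $n'-T$ or all at least $n'-T$. Therefore $\sum_s\min\{d_s,n'-T\}=\min\{r,(n'-T)x\}$, and the new codimension is
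\begin{align}
r'=\max\{0,\ r-(n'-T)x\}. \label{update}
\end{align}
In particular $r'=0$ if $\mu=2$. If a wrong answer passes the hash test, the recorded values may be wrong, but (\ref{update}) and the cost and privacy arguments below are unaffected.

\textbf{Final decoding and rate:} once $r=0$, the user has $W_\theta$. Hence $P_e=0$ with the exact test and $P_e\le BMq^{-p}$ with the hash test, provided that the scheme finishes. We claim that from any state with $c_\mu(n)>0$ it does finish, and that apart from the tests it downloads at most
\begin{align}
\frac{r}{c_\mu(n)}+\mu N \label{cost}
\end{align}
further rows. For $\mu\le2$ this is immediate from (\ref{base}) and (\ref{size}). For $\mu\ge3$, (\ref{size}) and (\ref{support}) give
\begin{align}
r-(n'-T)x\le r\,\frac{\rho(1+bn)-b(n'-T)}{\rho(1+bn)}
=r\,\frac{\rho-b(n'-y)}{\rho(1+bn)}
\le\frac{r\,c_{\mu-2}(n')}{\rho(1+bn)}. \nonumber
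\end{align}
So either $r'=0$, or $c_{\mu-2}(n')>0$ and induction applies to the next state. In both cases the number of rows is at most
\begin{align}
nx+\frac{r}{\rho(1+bn)}+(\mu-2)N\le\frac{r(bn+1)}{\rho(1+bn)}+\mu N=\frac r\rho+\mu N. \nonumber
\end{align}
This proves (\ref{cost}). Including the tests, $D\le pl/c_M(N)+O(l)$, with a constant depending only on $N$, $M$ and $K$. Letting $p\to\infty$ achieves the rate $c_M(N)$.

\textbf{Local adversaries:} run the $2M$-round scheme with the hash test, but send the seeds of each stage together with its data queries. This takes $M$ rounds. A local adversary does not see the seed of an entirely trustworthy $\mathcal P$, so that seed is still independent of $E_i$. The analysis above gives the rate $c_{2M}(N)$ with $P_e\le BMq^{-p}$.

\textbf{Privacy:} call the sequence of active sets the \emph{schedule}. By (\ref{size}) and (\ref{update}), the part of a schedule $\sigma$ known before Round $m$ determines the format of the queries in that round. All shares, pads and seeds use fresh coins. Lemma~\ref{share}(a) therefore gives the following property.
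\begin{itemize}
\item[($*$)] Given $\theta$, $W$, the adversary's coins and the entire past, the queries to $\cT$ in Round $m$ are uniform on a finite set $\Omega_m(\sigma)$ that depends only on the schedule so far.
\end{itemize}

For (P2), fix $W$ and the adversary's coins; revealing the coins can only help in guessing $\theta$. Let $u_\sigma$ be the uniform distribution on $\prod_m\Omega_m(\sigma)$. By ($*$) and the chain rule, the probability that the schedule is $\sigma$ and $Q_\cT=v$ is at most $u_\sigma(v)$, for every $\theta$. Each byzantine database is dropped in one of at most $M$ stages or never, so there are at most $(M+1)^B$ schedules. The best guess succeeds with probability
\begin{align}
\frac1K\sum_v\max_\theta\Pr(Q_\cT=v\mid\theta)\le\frac1K\sum_\sigma\sum_vu_\sigma(v)\le\frac{(M+1)^B}{K}. \nonumber
\end{align}

For (P1), fix a $\cT$-blind adversary. Given $W$, we generate $Q_\cT$, all seeds, the errors $E_i$ and the schedule round by round, without using $\theta$. The seeds are fresh and uniform, and so are the shares and pads sent to $\cT$. With the adversary's coins, these determine its selections. If it adds a vector, that vector is $E_i$. If it substitutes a string for $i\in\cT$, then $E_i$ is determined by $W$ and the query to $i$. If it substitutes a string for $i\notin\cT$, the pad $\Lambda_i$ makes $E_i$ uniform and independent of everything generated so far. The outcome of the exact test depends only on the $E_i$. The outcome of the hash test depends only on the $E_i$, the seeds, $W$ and the adversary's selections. This gives the next active set, and by ($*$) the generation continues with the correct distribution. Hence (P1) holds, and Theorem~\ref{finite}(a) is proved.

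\section{Converse} \label{conv}
Fix an $M$-round scheme for the omniscient class that satisfies (P2). Let $J=\lceil M/2\rceil$. Stage $j\in[J]$ consists of Rounds $2j-1$ and $2j$, except that the last stage has a single round if $M$ is odd. At the start of Stage $j$, there are $\mu_j=M-2(j-1)$ rounds left.

\subsection{The Attack}
We first draw integers $N=n_0\ge n_1\ge\dots\ge n_J$. Given $n_{j-1}$, let
\begin{align}
\rho_j=c_{\mu_j}(n_{j-1}), \nonumber
\end{align}
and obtain $n_j$ by rounding $T+\rho_jn_{j-1}$ at random to an adjacent integer, preserving the mean. By (\ref{rec}), $h\le n_j\le n_{j-1}$ for $j<J$. By (\ref{base}), the last step needs no rounding:
\begin{align}
n_J=\begin{cases}h,& M\text{ even},\\ \max\{2h-n_{J-1},\,T\},& M\text{ odd}.\end{cases} \label{last}
\end{align}
Let $\cS_0=[N]$, let $\cS_j$ be a uniform $n_j$-subset of $\cS_{j-1}$, and let $\cT$ be a uniform $T$-subset of $\cS_J$. We call $\pi=(\cS_1,\dots,\cS_J,\cT)$ the \emph{plan}, and write $\cS_{<j}=(\cS_0,\dots,\cS_{j-1})$. By symmetry,
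\begin{align}
\Pr(i\in\cS_j\setminus\cT\mid\cS_{<j})=\frac{\E[n_j-T\mid\cS_{<j}]}{n_{j-1}}=\rho_j,\qquad i\in\cS_{j-1}. \label{useful}
\end{align}
Since $c_{\mu_j-2}$ is affine between integers, (\ref{rec}) also gives
\begin{align}
\E[\rho_{j+1}\mid\cS_{<j}]=c_{\mu_j-2}(T+\rho_jn_{j-1})=\rho_j,\qquad j<J. \label{mart}
\end{align}
Thus $\rho_1,\dots,\rho_J$ is a nonnegative martingale starting at $c_M(N)$.

For a fixed plan, run the scheme in the following \emph{experiment}.
\begin{enumerate}
\item Throughout Stage $j$, the databases in $\cS_j$ answer correctly. We call these answers \emph{genuine}, and denote all genuine answers of all stages by $Y$.
\item In Round $2j-1$, draw $\tilde W^{(j)}$ uniformly from the message tuples that are consistent with all genuine answers to the queries sent so far, including those of this round. The databases in $\cS_{j-1}\setminus\cS_j$ answer this round as if they stored $\tilde W^{(j)}$.
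\item All other answers are zero strings.
\end{enumerate}
To implement the draws, take an independent uniform ordering of all message tuples for each stage, and pick the first consistent tuple. Let $V$ consist of $U$ and these orderings. Then $V$ is independent of $W$. For fixed $\theta$ and $\pi$, the pair $(V,Y)$ determines every query, every answer and every $\tilde W^{(j)}$.

For even $M$, the experiment is an attack by an omniscient adversary controlling $[N]\setminus\cS_J$. For odd $M$, more than $B$ databases may lie in the last round, but until then only those outside $\cS_{J-1}$ do. The last answers affect no query. So in both cases $W$ and the queries are distributed as under an admissible attack, and both (P2) and the download bound $D$ apply.

\begin{lemma} \label{hide}
Fix $\theta$ and $\pi$. Given $U$ and all answers before Stage $j$, the pair $(W,\tilde W^{(j)})$ is exchangeable. The distribution of the lengths requested in Stage $j$ depends on $\pi$ only through $\cS_{<j}$.
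\end{lemma}
\begin{proof}
Fix $U$ and a possible list of answers before Stage $j$. This fixes the queries up to Round $2j-1$. Let $\mathcal W$ be the set of tuples consistent with the genuine answers in the list. Given $W=w$, the probability of the list is zero for $w\notin\mathcal W$. It is the same for all $w\in\mathcal W$, because the other answers are drawn using only queries and genuine answers. So $W$ is conditionally uniform on $\mathcal W$.

The correct answers of $\cS_j$ in Round $2j-1$ partition $\mathcal W$ into cells, and $\tilde W^{(j)}$ is uniform in the cell of $W$. Hence the pair is exchangeable, and $\tilde W^{(j)}$ is uniform on $\mathcal W$. In that round, all of $\cS_{j-1}$ answers according to $\tilde W^{(j)}$ and the rest send zeros. This description does not involve $\cS_j$. Thus the joint distribution of $U$ and the answers through Round $2j-1$ depends only on $\cS_{<j}$, and these variables determine all queries of Stage $j$.
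\end{proof}

\begin{lemma} \label{decode}
For fixed $\theta$ and $\pi$, some function of $(V,Y)$ equals $W_\theta$ with probability at least $1-2P_e$.
\end{lemma}
\begin{proof}
For even $M$, take the user's output. For odd $M$, take $\tilde W^{(J)}_\theta$. By (\ref{last}), we can split $\cS_{J-1}\setminus\cS_J$ into sets $\mathcal G$ and $\mathcal G'$, each of size at most $n_{J-1}-h$. Modify the last round so that $\mathcal G$ answers according to $W$, while $\mathcal G'$ still answers according to $\tilde W^{(J)}$. Let $\hat W$ be the resulting output.

Now at most $(N-n_{J-1})+(n_{J-1}-h)=B$ databases ever lie, so $\Pr(\hat W\ne W_\theta)\le P_e$. By Lemma~\ref{hide}, interchanging $W$ and $\tilde W^{(J)}$ turns this attack into the one in which $\mathcal G$ and $\mathcal G'$ swap roles, which is also admissible. Hence $\Pr(\hat W\ne\tilde W^{(J)}_\theta)\le P_e$. A union bound completes the proof.
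\end{proof}

\subsection{The Cost of Privacy}
Let $d_k(\pi)$ be the expected total length of the genuine answers of the databases outside $\cT$ when $\theta=k$, and let $d(\pi)=\frac1K\sum_kd_k(\pi)$. These answers must carry almost the whole message.

\begin{lemma} \label{entropy}
Let $L'=(1-2P_e)L-1$. For every plan, $d(\pi)\ge L'-\gamma(D+KM)$.
\end{lemma}
\begin{proof}
A subscript $k$ on $H$ or $I$ refers to the experiment with $\theta=k$. Write $W_{<k}=(W_1,\dots,W_{k-1})$, and similarly $W_{\le k}$. By Lemma~\ref{decode} and Fano's inequality,
\begin{align}
L'\le I_k(W_k;Y|V,W_{<k})=H_k(Y|V,W_{<k})-H_k(Y|V,W_{\le k}). \label{fano}
\end{align}
All answers of $\cT$ are genuine. Let $Z_m=(Q_{\cT,1:m},A_{\cT,1:m-1})$. Expand $Y$ round by round, with $A_{\cT,m}$ first in each round. The variable $V$ and the earlier genuine answers determine $Z_m$ and all lengths in Round $m$. Hence
\begin{align}
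H_k(Y|V,W_{<k})\le d_k(\pi)+\sum_mH_k(A_{\cT,m}|Z_m,W_{<k}). \label{upper}
\end{align}
Since $Y$ is a function of $(V,W)$, and $V$ is independent of $W$,
\begin{align}
H_k(Y|V,W_{\le k})&=I_k(W;V,Y|W_{\le k})\ge I_k(W;Q_{\cT,1:M},A_{\cT,1:M}|W_{\le k}) \nonumber\\
&\ge\sum_mI_k(W;A_{\cT,m}|Z_m,W_{\le k})=\sum_mH_k(A_{\cT,m}|Z_m,W_{\le k}). \label{lower}
\end{align}
Combining (\ref{fano})--(\ref{lower}),
\begin{align}
L'\le d_k(\pi)+\sum_mI_k(W_k;A_{\cT,m}|Z_m,W_{<k}). \label{single}
\end{align}

The last sum depends only on the distribution $P_k$ of $(W,Q_\cT)$, which may vary with $k$. We therefore pass to a common distribution. Let
\begin{align}
\kappa=\sum_{w,v}\max_kP_k(w,v),\qquad P_*(w,v)=\frac1\kappa\max_kP_k(w,v). \nonumber
\end{align}
The best guess of a uniform $\theta$ succeeds with probability $\kappa/K$, so $\kappa\le\gamma K$. For each $k$, the distribution $P_*$ is a mixture of $P_k$, with weight $1/\kappa$, and another distribution. Conditioning on the binary variable that selects the component increases a mutual information by at most $1$. Thus
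\begin{align}
\tfrac1\kappa\, I_k(W_k;A_{\cT,m}|Z_m,W_{<k})\le I_*(W_k;A_{\cT,m}|Z_m,W_{<k})+1. \label{change}
\end{align}
Under $P_*$, the chain rule gives
\begin{align}
\sum_m\sum_kI_*(W_k;A_{\cT,m}|Z_m,W_{<k})\le\sum_mH_*(A_{\cT,m}|Z_m)\le D. \label{chain}
\end{align}
The last step holds because $Z_m$ determines the length of $A_{\cT,m}$, and every point in the support of $P_*$ occurs in an admissible execution. Averaging (\ref{single}) over $k$ and using (\ref{change}) and (\ref{chain}), we get $L'\le d(\pi)+\frac\kappa K(D+KM)$.
\end{proof}

\subsection{Omniscient Adversaries}
Let $x_{i,j}$ be the expected length requested from Database $i$ in Stage $j$, for a fixed plan and uniform $\theta$. By Lemma~\ref{hide}, it is a function of $\cS_{<j}$. So is $X_j=\sum_{i\in\cS_{j-1}}x_{i,j}$. For every plan,
\begin{align}
d(\pi)=\sum_j\sum_{i\in\cS_j\setminus\cT}x_{i,j},\qquad \sum_jX_j\le D. \nonumber
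\end{align}
Now average over the plan. By (\ref{useful}) and then (\ref{mart}),
\begin{align}
\E\,d(\pi)=\sum_j\E[\rho_jX_j]=\E\Big[\rho_J\sum_jX_j\Big]\le D\,\E\rho_J=c_M(N)\,D. \label{average}
\end{align}
Together with Lemma~\ref{entropy}, this gives
\begin{align}
(1-2P_e)L\le\big(c_M(N)+\gamma\big)D+\gamma KM+1, \nonumber
\end{align}
which proves Theorem~\ref{finite}(b).

\subsection{Local Adversaries}
Consider an $M$-round scheme for the local class that satisfies (P1). Draw the plan as for $2M$ rounds, so that $J=M$ and $n_J=h$, but let Stage $j$ be the single Round $j$. In that round $\cS_j$ answers correctly and the other databases send zeros. For a fixed plan, this adversary is local, and it is $\cT'$-blind for every $\cT'$. The lengths in Round $j$ are chosen before $\cS_j$ has any effect, so the argument for (\ref{average}) gives
\begin{align}
\E\,d(\pi)\le c_{2M}(N)\,D. \label{averageloc}
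\end{align}
The user's output is a function of $(U,Y)$, so (\ref{fano}) and (\ref{lower}) hold with $V=U$.

Fix $\cS_1,\dots,\cS_J$ and put $\tau=T/h$. Let $s$ and $s'$ be the expected lengths of the genuine answers from inside and from outside $\cS_J$. Let $\eta_k$ be the average of $\sum_mH(A_{\cT,m}|Z_m,W_{\le k})$ over the $T$-subsets $\cT$ of $\cS_J$. By (P1), none of these quantities depends on $\theta$. Expand $Y$ as in (\ref{upper}), now with the answers of $\cS_J$ first in each round, and apply Han's inequality \cite{cover} to those $h$ answers. This gives
\begin{align}
H_k(Y|V,W_{<k})\le s'+\eta_{k-1}/\tau. \nonumber
\end{align}
With (\ref{fano}) and (\ref{lower}), we obtain $\eta_{k-1}\ge\tau(L'-s'+\eta_k)$ for $k\in[K]$. Since $\eta_K=0$ and $\eta_0\le\tau s$, it follows that $(1-\tau)s\ge(1-\tau^K)(L'-s')$, and hence
\begin{align}
s'+(1-\tau)s\ge(1-\tau^K)L'. \nonumber
\end{align}
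The left side is the average of $d(\pi)$ over $\cT$. By (\ref{averageloc}), $(1-\tau^K)L'\le c_{2M}(N)D$, which proves Theorem~\ref{finite}(c).

\section{Conclusion}
For $N>2B$ and $N>B+T$, we have determined the many-message, vanishing-error capacity of BPIR for every number of rounds, under the privacy conditions of Section~\ref{model}. One recursion connects single-round BPIR, the rate of \cite{ylk} and RPIR, and an adversary that sees all queries costs exactly a factor of two in rounds. For $N>2B+T$, zero error costs nothing further against that adversary.

Three questions are not settled here. For finite $K$ we have only the bounds of Theorem~\ref{finite}. For $2B<N\le2B+T$ we have only the upper bound $c_M(N)$ on the zero-error capacity. Finally, if (P2) is dropped, parts (a) and (c) of Theorem~\ref{finite} place the asymptotic capacity against an omniscient adversary between $c_M(N)$ and $c_{2M}(N)$, but do not determine it.

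\appendix[Proof of Theorem~\ref{shape}]
(a) We show that $c_{\mu+1}>c_\mu$ on $(h,N]$. It suffices to check integers $n>h$. For such $n$, the function (\ref{root}) is negative at $h$, so its zero $y$ exceeds $h$. Hence $c_3(n)>(h-T)/n=c_2(n)>c_1(n)$. If $c_{\mu+1}>c_\mu$ on $(h,N]$, then replacing $c_\mu$ by $c_{\mu+1}$ moves the zero of (\ref{root}) strictly to the right. So $c_{\mu+3}(n)>c_{\mu+2}(n)$, and induction applies.

(b) Let $\Delta_\mu=c_\mu(h)-c_\mu(h+1)$, so that $\Delta_1,\Delta_2>0$. By monotonicity and convexity,
\begin{align}
\Delta_M\le c_\infty-c_M(N)\le B\Delta_M. \nonumber
\end{align}
For $n=h+1$, equation (\ref{rec}) involves only the first affine piece and reads $\rho=c_\infty-\Delta_\mu(T+\rho(h+1)-h)$. Using $h-T=hc_\infty$, its solution gives
\begin{align}
\frac1{\Delta_{\mu+2}}=\frac1{c_\infty}\Big(\frac1{\Delta_\mu}+h+1\Big). \nonumber
\end{align}
As $0<c_\infty<1$, this linear recursion yields $1/\Delta_M=\Theta(c_\infty^{-M/2})$.

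(c) The left side of (\ref{closed}) increases strictly from $2T<2h$ to infinity as $\rho$ runs over $[0,\infty)$, so $\hat\rho$ exists and is unique. Take $\rho=\hat\rho$. Since $y_{j+1}=T+\hat\rho y_j$, the sequence $y_j$ is monotone. Since $y_0=N>h$, equation (\ref{closed}) forces it to decrease, with $y_{J-1}\ge h$. Here $J$ and $\mu_j$ are as in Section~\ref{conv}.

Let $\hat c_\mu(n)$ be the value given by (\ref{base}) or (\ref{explicit}) at a real $n\in[h,N]$, so that $c_\mu$ interpolates $\hat c_\mu$ at the integers. Each $\hat c_\mu$ is convex, with slopes in $[-2/h,0]$. For (\ref{base}) this is direct. A term of (\ref{explicit}) with value $\rho\le1$ has slope $-\rho b_s/(1+b_sn)\ge-1/h$. Consequently,
\begin{align}
0\le c_\mu-\hat c_\mu\le2/h,\quad\text{and $c_\mu=\hat c_\mu$ at integers}. \label{interp}
\end{align}

Put $e_j=c_{\mu_j}(y_{j-1})-\hat\rho$ for $j\in[J]$. For either parity of $M$, equation (\ref{closed}) says that $\hat c_{\mu_J}(y_{J-1})=\hat\rho$. So $0\le e_J\le2/h$. For $j<J$, the number $\hat c_{\mu_j}(y_{j-1})$ is the solution $t$ of $t=c_{\mu_{j+1}}(T+ty_{j-1})$. The right side is nonincreasing in $t$ and equals $\hat\rho+e_{j+1}$ at $t=\hat\rho$. If $e_{j+1}\ge0$, the solution therefore lies in $[\hat\rho,\hat\rho+e_{j+1}]$, and (\ref{interp}) gives $0\le e_j\le e_{j+1}+2/h$.

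In each of these bounds, the term $2/h$ is absent when $y_{j-1}$ is an integer, as $y_0=N$ is. Thus $0\le c_M(N)-\hat\rho=e_1\le2(J-1)/h\le M/h$, and $e_1=0$ if $y_0,\dots,y_{J-1}$ are all integers. \hfill$\square$

\end{document}
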